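# When constraints create bad local minima in ResNets: an exact criterion and channel thresholds for convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi and Bengio proved that every local minimum of a ResNet of the form $W(x+Vz(x,\theta))$ is as good as the best linear model on the features $(x,z)$. Their theorem requires $V$ to be unconstrained, and they left the constrained case open. This paper gives a necessary and sufficient condition for the theorem to hold under any polyhedral constraint on $V$, including weight sharing, sparsity and sign constraints. For convolutions, we determine the required number of channels up to lower-order terms. With $3\times3$ filters, $p\times p$ images and $d_y$ outputs, it is asymptotic to $d_yp^2/8$ under zero padding and to $d_yp^2/5$ under circular padding. Below these asymptotic thresholds, a local minimum can have positive squared loss on data that a linear model fits exactly. Weight decay toward a random center lowers both thresholds to $d_yp^2/9$.

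## 1. Introduction

Training a deep network is a non-convex problem, and few guarantees on its local minima hold for arbitrary data and activation functions. Residual networks, or ResNets (He et al., 2016), admit such a guarantee. Shamir (2018) showed that a scalar-output ResNet with one arbitrarily deep residual branch has no local minimum worse than the best linear predictor. Kawaguchi and Bengio (2019) extended this to vector outputs and identified the value of every local minimum. Yun et al. (2019) and Chen et al. (2021) treated several residual blocks under additional rank conditions.

In all of these results, the last matrix $V$ of a residual branch is dense and unconstrained. In image models it is a convolution. Guarantees that do cover nonlinear convolutional networks, such as those of Nguyen and Hein (2018) and Du et al. (2019), use widths that grow with the sample size. Kawaguchi and Bengio (2019, Section 5) proposed constrained $V$ as a problem for future work.

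This paper solves that problem for all polyhedral constraints and all compact constraints, with the earlier theorem as a special case. For convolutions, the answer is a channel threshold that is independent of the sample size, the depth and the activations. Its leading constant differs from the one suggested by counting parameters, and it depends on the padding even for arbitrarily large images.

## 2. Preliminaries

### 2.1. Model

We consider

$$h(x,W,V,\theta)=W(x+Vz(x,\theta)),\qquad W\in\mathcal W,\quad V\in\mathcal V,\quad \theta\in\mathbb R^{d_\theta}.$$

Here $\mathcal W$ is a linear subspace of $\mathbb R^{d_y\times d_x}$, and $\mathcal V\subseteq\mathbb R^{d_x\times d_z}$ is nonempty. The residual function $z$ is arbitrary, so it may be a deep ReLU network. Matrix norms and inner products are Frobenius, and $C$ denotes a constant that may change between lines.

### 2.2. Optimization problem

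The objective is $L(W,V,\theta)=\mathbb E_{(x,y)\sim\mu}[\ell(h(x,W,V,\theta),y)]$. Local minima are taken relative to the feasible set.

A *problem* is a triple $(\ell,\mu,z)$ with two properties. First, $\ell(\cdot,y)$ is convex and differentiable. Second, at every local minimum, $L$ is finite, and its one-sided derivatives in feasible directions of $(W,V)$ are finite and can be computed under the expectation. These are the conditions of Kawaguchi and Bengio (2019), restricted to feasible directions. The second always holds for a finite dataset.

Let $\mathcal U=\operatorname{span}\{AV:A\in\mathcal W,\ V\in\mathcal V\}$, and define

$$L^*_{\{x\}}=\inf_{A\in\mathcal W}\mathbb E[\ell(Ax,y)],\qquad 
L^*_{\{x,z(x,\theta)\}}=\inf_{A\in\mathcal W,\,S\in\mathcal U}\mathbb E[\ell(Ax+Sz(x,\theta),y)].$$

If $W$ is unconstrained and $V$ is dense or convolutional, these infima range over all matrices. We study two guarantees that a pair $(\mathcal W,\mathcal V)$ may have.

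**G1.** In every problem, every local minimum satisfies $L=L^*_{\{x,z(x,\theta)\}}$.

**G2.** In every problem, every local minimum satisfies $L\le L^*_{\{x\}}$.

Clearly G1 implies G2.

### 2.3. Background

**Proposition 1** (Kawaguchi & Bengio, 2019). *If $W$ and $V$ are unconstrained and $d_y\le\min(d_x,d_z)$, then G1 holds.*

The proof moves $V$ in directions that leave $WV$ unchanged. Related arguments appear in Laurent and von Brecht (2018) and Kawaguchi, Huang and Kaelbling (2019). Under constraints, those directions may be infeasible.

Other work concerns factorizations without a residual branch. Trager et al. (2020) studied bottlenecks in linear networks, Kohn et al. (2022) studied single-channel linear convolutional networks, and Le et al. (2023) studied sparse factorizations. Levin et al. (2025) characterized the smooth parametrizations that map second-order critical points to stationary points. To refute G2, one needs a true local minimum whose value exceeds the particular level $L^*_{\{x\}}$.

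## 3. Main results

### 3.1. Result for general constraints

For convex $\mathcal V$, let $\mathcal C_V=\{t(V'-V):t\ge0,\ V'\in\mathcal V\}$ be the cone of feasible directions at $V$. Define

$$\mathcal T(W,V)=W\mathcal C_V+\operatorname{span}\{AE: A\in\mathcal W,\ E\in\mathcal C_V,\ WE=0\}\subseteq\mathcal U.$$

**Theorem 1.** *Let $\mathcal V$ be a polyhedron, that is, a set defined by finitely many linear equations and weak inequalities.*

*(i) G1 holds if and only if $\mathcal T(W,V)=\mathcal U$ for all feasible $(W,V)$.*

*(ii) G2 holds if and only if $\mathcal WV\subseteq\mathcal T(W,V)$ for all feasible $(W,V)$.*

*(iii) If $\mathcal V$ is a linear subspace, G1 and G2 are equivalent.*

*When a guarantee fails, it fails by an arbitrarily large margin on finite datasets with the pseudo-Huber loss $\sqrt{1+\|h-y\|^2}-1$.*

**Corollary 1.** *In (a) and (b), let $W$ be unconstrained.*

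*(a) For a fixed sparsity pattern of $V$, G1 and G2 hold if and only if every column has either no free entries or at least $d_y$ of them. For dense $V$, they hold if and only if $d_y\le d_x$.*

*(b) For entrywise nonnegative $V$, G2 holds if and only if $d_y=1$.*

*(c) Suppose that $W=[W_1\ \cdots\ W_c]$ and that $V$ has corresponding block rows $V_1,\dots,V_c$, where the blocks range independently over subspaces $\mathcal W_0$ and $\mathcal V_0$. Then G1 holds if $c\ge\dim\mathcal W_0$.*

Part (a) contains Proposition 1. The absence of a condition on $d_z$ agrees with Chen et al. (2021). Part (b) exhibits a constraint under which Shamir's scalar guarantee survives but its vector extension fails. By (c), $d_y$ channels suffice for a convolution followed by global average pooling.

### 3.2. Result for convolutions

Let $x$ have $c$ channels and $z$ have $n$ channels, each indexed by $\{0,\dots,p-1\}^2$. Let $k=2r+1$ with $3\le k\le p$. A $k\times k$ filter $v$ acts on an image $g$ by

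$$(T_vg)(u)=\sum_{a\in\{0,\dots,2r\}^2}v_a\,g\big(u+a-(r,r)\big),$$

where $g$ is extended by zero (*zero padding*) or periodically (*circular padding*). Let $\mathcal V$ consist of all block matrices $(T_{v_{ij}})_{i\le c,\,j\le n}$, and let $W$ be unconstrained. Put

$$\kappa=\begin{cases}(r+1)(3r+1)&\text{for zero padding},\\ 4r+1&\text{for circular padding.}\end{cases}$$

**Theorem 2.** *For zero padding, assume that $p\ge8r^2$. There is a positive integer $c^*$, independent of $n$, such that G1 holds for $c\ge c^*$ and G2 fails for $c<c^*$. It satisfies*

$$\frac{d_y(p-k)^2}{\kappa}<c^*\le\frac{d_y(p+k-1)^2}{\kappa}+1.$$

*Moreover, if $c\le d_y(p-k)^2/\kappa$, there is a problem with the squared loss and a finite dataset in which $L^*_{\{x\}}=0$ and some local minimum has $L>0$.*

Thus $c^*=(1+O(1/p))\,d_yp^2/\kappa$ for every fixed $k$.

**Remark 1.** Treating image patches as independent features gives only the sufficient condition $c\ge d_yp^2$, as in Corollary 1(c). For ten outputs, $8\times8$ feature maps and zero-padded $3\times3$ filters, that condition asks for 640 channels. Theorem 2 shows that 126 suffice.

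### 3.3. Result for weight decay with a random center

For $\lambda>0$ and $B\in\mathcal W$, let $L_{\lambda,B}=L+\lambda\|W-B\|^2$. For example, $B$ may be a Gaussian initialization of $W$.

**Theorem 3.** *Let $\mathcal V$ be a subspace. Consider problems with a finite dataset, a twice continuously differentiable loss, and $z$ continuous in $\theta$.*

*(i) Suppose that $W\mathcal V=\mathcal U$ for some $W\in\mathcal W$. Then for every such problem, every $\lambda>0$ and almost every $B$, each local minimum $(W,V,\theta)$ of $L_{\lambda,B}$ has the value*

$$\inf_{A\in\mathcal W,\,S\in\mathcal U}\ \mathbb E[\ell(Ax+Sz(x,\theta),y)]+\lambda\|A-B\|^2.$$

*(ii) Otherwise, some such problem has the following property. For every bounded set of centers $B$ and all sufficiently small $\lambda$, each $L_{\lambda,B}$ has a local minimum above $\inf_{A\in\mathcal W}\mathbb E[\ell(Ax,y)]+\lambda\|A-B\|^2$.*

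The exceptional set of centers in (i) does not depend on $\theta$, which is trained together with $W$ and $V$.

**Remark 2.** For either padding, the condition in (i) requires $c\ge d_yp^2/k^2$, by counting dimensions. It holds if $c\ge d_y\lceil p/k\rceil^2$. Indeed, cover the image by $k\times k$ windows, and for each output and window, let one channel of $W$ read only the center of that window into that output. The leading constant is therefore $1/k^2$.

## 4. Proof idea and additional results

The theorems rest on five lemmas. Complete proofs are in the appendices.

**Lemma 1** (Value of a local minimum). *If $\mathcal V$ is convex, every local minimum satisfies*

$$L(W,V,\theta)\le\mathbb E[\ell(A(x+Vz)+Sz,y)]\quad\text{for all }A\in\mathcal W,\ S\in\mathcal T(W,V),$$

*where $z=z(x,\theta)$.*

Write $R=[W\ \ WV]$ and $\phi=(x,z)$, so that $h=R\phi$. Given a feasible $(W_0,V_0)$ and $G\in\mathbb R^{d_y\times d_z}$, put $R_0=[W_0\ \ W_0V_0]$ and $H=[-GV_0^\top\ \ G]$. Then $\langle H,[A\ \ S]\rangle=\langle G,S-AV_0\rangle$, and in particular $\langle H,R_0\rangle=0$. Our counterexamples come from the inequality

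$$\langle H,R\rangle=\langle G,W(V-V_0)\rangle\ge-C\|R-R_0\|^2\quad\text{for feasible }(W,V)\text{ near }(W_0,V_0).\tag{1}$$

**Lemma 2** (Quadratic bound). *If $\mathcal V$ is a polyhedron and $\langle G,\cdot\rangle\ge0$ on $\mathcal T(W_0,V_0)$, then (1) holds.*

**Lemma 3** (Realization by data). *Let $\mathcal V$ be arbitrary. Suppose that (1) holds and that $\langle H,R_1\rangle<0$ for some matrix $R_1$. For every $\Gamma>0$, there are a finite dataset and a parameter-free $z$ whose pseudo-Huber risk $F(R)$ satisfies both of the following:*

- *$F(R)>F(R_0)$ for all feasible $(W,V)$ near $(W_0,V_0)$ with $R\ne R_0$;*
- *$F(tR_1)<F(R_0)-\Gamma$ for some $t>0$.*

In the setting of Section 3.2, an *obstruction* consists of matrices $W_1,\dots,W_c,G\in\mathbb R^{d_y\times p^2}$, with $G\neq0$, such that

**O1.** $\langle G,W_iT_v\rangle=0$ for all $i$ and all filters $v$;

**O2.** if $\sum_iW_iT_{v_i}=0$, then $T_{v_i}G^\top=0$ for all $i$.

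**Lemma 4** (Upper bound). *Under the assumptions of Theorem 2, every obstruction satisfies $c\kappa\le d_y(p+k-1)^2$.*

**Lemma 5** (Lower bound). *If $p>k$, there are $c\ge d_y(p-k)^2/\kappa$, nonzero matrices $W_1,\dots,W_c$ with one nonzero row each, and an image $g$, such that $(W_1,\dots,W_c,e_jg^\top)$ is an obstruction for every $j\le d_y$.*

### 4.1. Proof overview of lemmas

Lemma 1 is the perturbation argument of Kawaguchi and Bengio (2019), restricted to feasible directions. Lemmas 2 and 3 show that this argument loses nothing for polyhedra. Designing a convex cost around a degenerate point follows the spirit of Trager et al. (2020) and Levin et al. (2025). Here the cost must also be small at a distant comparison model.

Lemmas 4 and 5 identify convolution with polynomial multiplication, as in Kohn et al. (2022). Condition O2 then restricts the polynomial relations among the $W_i$. The main difficulty is zero padding, which has no Fourier diagonalization. We use a resultant to find a line on which all relations degenerate. We then restrict to that line and divide by its equation repeatedly, as in the Horace method of interpolation theory (Hirschowitz, 1985). A lattice packing of monomials gives the matching constant.

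### 4.2. Proof overview of theorems

Theorem 1 follows from Lemmas 1–3 and separation of convex cones. It reduces Theorem 2 to Lemmas 4 and 5. Theorem 3 uses the contact-set argument behind Jensen's lemma (Crandall et al., 1992, Lemma A.3). Excluding degenerate points by a generic perturbation is also familiar from Boumal et al. (2016).

## 5. Conclusion

We characterized the polyhedral constraints that preserve the theorem of Kawaguchi and Bengio, and found the leading term of the channel threshold for convolutions. Appendix C shows that, with unconstrained $W$, no nontrivial compact constraint preserves it.

The lower-order terms of $c^*$ remain undetermined. Also, our necessity statements concern the class of all residual functions, as in the original theorem, and the counterexamples use a fixed $z$. A particular trainable branch might need fewer channels.

## Appendix A. Proofs of the lemmas

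**Proof of Lemma 1.** Let $D$ be the row vector $\partial\ell/\partial h$ at the local minimum. First-order optimality gives

$$\mathbb E[DA(x+Vz)]=0\quad(A\in\mathcal W),\qquad \mathbb E[DWEz]\ge0\quad(E\in\mathcal C_V).$$

Let $E\in\mathcal C_V$ satisfy $WE=0$. For small $\epsilon>0$, the point $(W,V+\epsilon E,\theta)$ is feasible and has the same predictions. It is therefore a local minimum with the same $D$. Subtracting the first identity at the two points gives $\mathbb E[DAEz]=0$. Hence $\mathbb E[DSz]\ge0$ for all $S\in\mathcal T(W,V)$.

By convexity,

$$\ell(A(x+Vz)+Sz,y)\ge\ell(h,y)+D(A-W)(x+Vz)+DSz.$$

Taking expectations proves the lemma. □

**Proof of Lemma 2.** Hoffman's bound (Hoffman, 1952) states that the distance to the solution set of a fixed, consistent, finite system of linear inequalities is at most a constant times the largest violation.

Put $\Delta=W-W_0$ and $E=V-V_0$, with $\|E\|\le1$. Since $E$ lies in the polyhedral cone $\mathcal C_{V_0}$, the bound gives $E=E_0+E_1$ with

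$$E_0\in\mathcal C_{V_0},\qquad W_0E_0=0,\qquad\|E_1\|\le C\|W_0E\|.$$

We have $\|\Delta\|\le\|R-R_0\|$ and $W_0E=(WV-W_0V_0)-\Delta V$. Thus $\|E_1\|\le C\|R-R_0\|$. Since $W_0E+\Delta E_0\in\mathcal T(W_0,V_0)$,

$$\langle G,WE\rangle\ge\langle G,\Delta E_1\rangle\ge-C\|R-R_0\|^2.\qquad\square$$

**Proof of Lemma 3.** Let $\rho(e)=\sqrt{1+\|e\|^2}-1$. Splitting each row of $H$ generically into two summands gives $H=\sum_{i=1}^{2d_y}u_i\phi_i^\top$, where the $u_i$ are unit vectors and the $\phi_i$ have distinct $x$-parts. Choose a basis $(\psi_j)$ of $\mathbb R^{d_x+d_z}$ with distinct nonzero $x$-parts.

For a large integer $\nu$, take $\nu^3$ copies of each feature–label pair $(\phi_i,R_0\phi_i-\nu u_i)$ and one copy of each pair $(\nu^2\psi_j,\nu^2R_0\psi_j)$. Distinct features have distinct $x$-parts, so their $z$-parts are the values of a function $z(x)$. With $m$ the sample size and $\Xi=R-R_0$,

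$$\frac m{\nu^3}\big(F(R)-F(R_0)\big)=\sum_i\big[\rho(\Xi\phi_i+\nu u_i)-\rho(\nu u_i)\big]+\nu^{-3}\sum_j\rho(\nu^2\Xi\psi_j).\tag{2}$$

By convexity, the first sum is at least $\nu(1+\nu^2)^{-1/2}\langle H,\Xi\rangle$. Where (1) holds, this is at least $-C\|\Xi\|^2$, with $C$ independent of $\nu$. The last term is at least $(\nu/3)\sum_j\|\Xi\psi_j\|^2$ whenever all $\|\nu^2\Xi\psi_j\|\le1$. This proves the first claim for every large $\nu$.

For any fixed matrix $R$, as $\nu\to\infty$, the right side of (2) tends to $\langle H,R\rangle$, and $m/\nu^3\to2d_y$. The second claim follows by choosing $t$ with $t\langle H,R_1\rangle<-2d_y\Gamma$ and then taking $\nu$ large. □

**Polynomial notation.** Let $P_{a,b}$ be the space of complex polynomials of degree at most $a$ in $s$ and at most $b$ in $t$. Through their coefficients, identify a row $w$ of $W_i$ with an element of $P_{p-1,p-1}$, and a filter with an element of $P_{2r,2r}$.

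Put $N=p+2r-1$. For an image $g$, extended according to the padding, define a linear functional on $P_{N,N}$ by $\gamma_g(s^it^j)=g(i-r,j-r)$. Then

$$wT_vg=\gamma_g(wv).\tag{3}$$

**Proof of Lemma 4.** Let $g^\top$ be a nonzero row of $G$, and put $\gamma=\gamma_g$. Define the spaces of polynomial relations

$$M_{a,b}=\Big\{v\in P_{a,b}^{\,c}:\sum_iW_iv_i=0\Big\}.$$

Let $\mathcal F\subseteq P_{2r,2r}$ be the span of all entries of elements of $M_{2r,2r}$. By (3), the real and imaginary parts of such an element satisfy the premise of O2. Therefore

$$T_fg=0\quad\text{and}\quad\gamma(fP_{p-1,p-1})=0\qquad(f\in\mathcal F).\tag{4}$$

*Case of circular padding.* For $p$-th roots of unity $\alpha,\beta$, the character $u\mapsto\alpha^{u_1}\beta^{u_2}$ is an eigenvector of $T_f$ with eigenvalue $(\alpha\beta)^{-r}f(\alpha,\beta)$. Choose a character that occurs in the Fourier expansion of $g$. By (4), every $f\in\mathcal F$ vanishes at $(\alpha,\beta)$.

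Starting from $m_0=1$, define $m_1,\dots,m_{4r}$ by multiplying $2r$ times by $s-\alpha$ and then $2r$ times by $t-\beta$. Suppose that the vectors $W_im_j$ are linearly dependent. Dividing a dependence by the first $m_j$ that occurs gives an element of $M_{2r,2r}$ that does not vanish at $(\alpha,\beta)$. This is impossible, so $c(4r+1)\le d_y(N+1)^2$.

*Case of zero padding.* We show that

$$\dim M_{2r,2r}\le cr^2.\tag{5}$$

Rank–nullity then gives $c(k^2-r^2)\le d_y(N+1)^2$, and $k^2-r^2=\kappa$.

We may assume that $M_{2r,2r}\neq0$. Homogenize each variable, so that $P_{a,b}$ becomes the space of forms of bidegree $(a,b)$ in $(s_0,s_1;t_0,t_1)$. A relation remains a relation after multiplication by a form or cancellation of a common factor.

*Step 1: a resultant.* Cancel the greatest common divisor from a nonzero element of $M_{2r,2r}$. This gives $v\in M_{a,b}$ whose entries have no common factor. Since $\mathcal F$ contains every $v_iP_{2r-a,2r-b}$, no irreducible form divides all of $\mathcal F$.

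Pick $0\neq f_1\in\mathcal F$. The multiples of each irreducible factor of $f_1$ meet $\mathcal F$ in a proper subspace, so some $f_2\in\mathcal F$ is coprime to $f_1$.

The Sylvester matrix of $f_1,f_2$ with respect to $(t_0,t_1)$ has size $4r$, and its entries have degree $2r$ in $(s_0,s_1)$. Its determinant $q$ is thus a form of degree $8r^2$, which is nonzero by coprimality and Gauss's lemma. The adjugate formula shows that $qP_{0,4r-1}$ lies in the ideal $(f_1,f_2)$. Since $N\ge8r^2$, Eq. (4) gives $\gamma(qP_{N-8r^2,N})=0$.

*Step 2: a line on which $\mathcal F$ is small.* Factor $q=l_1\cdots l_{8r^2}$ into linear forms. Let $j\ge0$ be the largest index for which

$$\gamma_j(f)=\gamma(l_1\cdots l_jf),\qquad f\in P_{N-j,N},$$

is a nonzero functional. By Step 1, $j<8r^2$. The assumption $p\ge8r^2$ then gives $N-j\ge2r$.

Let $l=l_{j+1}$, and let $\alpha\in\mathbb C^2\setminus\{0\}$ be a zero of $l$. Since $\gamma_j$ vanishes on multiples of $l$, we have $\gamma_j(f)=\gamma'(f(\alpha,\cdot))$ for a nonzero functional $\gamma'$. Dehomogenize the variable $t$. Zero padding implies that

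$$\gamma'(t^e)=0\quad\text{unless } r\le e\le p-1+r.$$

Multiplying $f\in\mathcal F$ by a form in $(s_0,s_1)$ of degree $N-j-2r$ that does not vanish at $\alpha$, we also obtain from (4) that

$$\gamma'\big(t^if(\alpha,\cdot)\big)=0\qquad(f\in\mathcal F,\ 0\le i\le p-1).\tag{6}$$

Let $e$ be the smallest exponent with $\gamma'(t^e)\ne0$. If $f(\alpha,\cdot)\ne0$ has degree $\delta\in[e-p+1,e]$, then $i=e-\delta$ violates (6). This interval contains $r$ and has $p\ge2r+1$ integer points. It therefore excludes at least $r+1$ of the degrees $0,\dots,2r$. The dimension of a space of univariate polynomials equals the number of degrees that occur in it, so

$$\dim\{f(\alpha,\cdot):f\in\mathcal F\}\le r.\tag{7}$$

*Step 3: counting relations.* For $a\le2r$, fix a form $\omega_a$ in $(s_0,s_1)$ of degree $2r-a$ with $\omega_a(\alpha)=1$.

If $v\in M_{a,r}$, then $\omega_av_iP_{0,r}\subseteq\mathcal F$. Since $\dim P_{0,r}=r+1$, Eq. (7) forces $v_i(\alpha,\cdot)=0$. Thus $M_{a,r}=lM_{a-1,r}$, where $M_{-1,r}=0$. It follows that $M_{2r,r}=0$. The same argument with the two variables exchanged gives $M_{r,2r}=0$.

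If $v\in M_{a,2r}$, then $\omega_av_i\in\mathcal F$. By (7), the map $v\mapsto v(\alpha,\cdot)$ on $M_{a,2r}$ has rank at most $cr$. Its kernel is $lM_{a-1,2r}$. Hence

$$\dim M_{a,2r}\le cr+\dim M_{a-1,2r}.$$

Summing over $a=r+1,\dots,2r$ proves (5). □

**Proof of Lemma 5.** Let $K=\{0,\dots,2r\}^2$, and make the following choices.

| | Zero padding | Circular padding |
|---|---|---|
| Image $g$ | indicator of $(0,0)$ | all ones |
| Variables $(\sigma,\tau)$ | $(s,t)$ | $(s-1,t-1)$ |
| Subset $Q\subseteq K$ | $\{0,\dots,r\}^2$ | $\{(0,0)\}$ |
| Box | $\{r+1,\dots,p-1-r\}^2$ | $\{1,\dots,p-k\}^2$ |
| Lattice basis | $(r+1,-r-1),\ (2r+1,r)$ | $(1,-1),\ (4r+1,0)$ |

In both cases, $T_vg=0$ whenever the coefficients of $\sigma^{a_1}\tau^{a_2}$ in $v$ vanish for all $a\in Q$. Both lattices have index $\kappa$ in $\mathbb Z^2$.

Each lattice meets $K-Q$ only at $0$. For circular padding, a nonzero point of $K$ has coordinate sum between $1$ and $4r$, so it is not in the lattice. For zero padding, suppose that

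$$i(r+1,-r-1)+j(2r+1,r)\in[-r,2r]^2.$$

The coordinate sum is $j(3r+1)$, so $j\in\{0,1\}$. If $j=0$, then $i=0$. If $j=1$, the first coordinate forces $i\le-1$, and then the second exceeds $2r$.

By averaging, some coset of the lattice meets the box in a set $\Lambda$ with $|\Lambda|\ge(p-k)^2/\kappa$. Use one channel for each $j\le d_y$ and $u\in\Lambda$, with

$$W_{(j,u)}=e_j\,\sigma^{u_1}\tau^{u_2}.$$

Consider the products of these polynomials with filters. For zero padding, their exponents lie in $[r+1,p-1+r]^2$, while $\gamma_g$ reads the coefficient at $(r,r)$. For circular padding, they lie in $P_{p-1,p-1}$ and vanish at $(1,1)$, while $\gamma_g$ is evaluation at $(1,1)$. By (3), O1 holds in both cases.

On these ranges of exponents, the functionals $\gamma_{g'}$ read every coefficient as the image $g'$ varies. Hence $\sum_iW_iT_{v_i}=0$ implies the polynomial identity $\sum_iW_iv_i=0$. By the lattice property, the monomial $e_j\sigma^{u_1+a_1}\tau^{u_2+a_2}$ with $u\in\Lambda$ and $a\in Q$ can arise only from channel $(j,u)$. So every $v_i$ has zero coefficients on $Q$, which proves O2. □

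## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** For sufficiency in (i), apply Lemma 1 with $S=S'-AV$ for arbitrary $S'\in\mathcal U$. This gives $L\le L^*_{\{x,z(x,\theta)\}}$, and the reverse inequality holds because $WV\in\mathcal U$. For sufficiency in (ii), take $S=-AV$.

For necessity, note that $\mathcal T(W_0,V_0)$ is a polyhedral cone. Any $S$ outside it is therefore separated by a matrix $G$ with $\langle G,S\rangle<0$ and $\langle G,\cdot\rangle\ge0$ on the cone.

- If the condition in (i) fails at $(W_0,V_0)$, choose such an $S\in\mathcal U$ and put $R_1=[0\ \ S]$.
- If the condition in (ii) fails there, choose such an $S=-AV_0$ with $A\in\mathcal W$ and put $R_1=[A\ \ 0]$.

In both cases $\langle H,R_1\rangle<0$, and every $tR_1$ belongs to the relevant comparison class. Lemmas 2 and 3 give the counterexample with any prescribed margin.

Finally, if $\mathcal V$ is a subspace, then $\mathcal T(W,V)$ is a subspace independent of $V$. It contains $\mathcal WV$ for every $V$ exactly when it equals $\mathcal U$. □

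**Proof of Corollary 1.** In (a) and (b), the cone $\mathcal C_V$ is a product of cones $\mathcal C_j$, one for each column. Then $\mathcal T(W,V)$ is a product of cones $\mathcal T_j$, where $\mathcal T_j=\mathbb R^{d_y}$ if $\mathcal C_j\cap\ker W\ne\{0\}$, and $\mathcal T_j=W\mathcal C_j$ otherwise. Thus G2 holds exactly when $\mathcal T_j=\mathbb R^{d_y}$ whenever column $j$ of $V$ is nonzero.

(a) Here $\mathcal C_j$ is a coordinate subspace. If its dimension is at least $d_y$, then $W$ either has a kernel on it or maps it onto $\mathbb R^{d_y}$. If its dimension is positive and less than $d_y$, any $W$ that is injective on it violates the condition. Theorem 1(iii) gives the statement for G1.

(b) If column $j$ is nonzero, then $\mathcal C_j$ contains a line. For $d_y=1$, the matrix $W$ either annihilates this line or maps it onto $\mathbb R$. For $d_y\ge2$, take the column $e_1$ and $W=[e_1\ e_2\ \cdots\ e_2]$. Then $\mathcal C_j\cap\ker W=\{0\}$ and $-e_2\notin W\mathcal C_j$.

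(c) If the $W_i$ are linearly independent, they form a basis of $\mathcal W_0$, and $W\mathcal V=\mathcal U$. Otherwise, $\sum_ia_iW_i=0$ for some $a\ne0$. For each $V'\in\mathcal V_0$, the matrix $E$ with block rows $a_iV'$ satisfies $WE=0$. The resulting products $AE$ span $\mathcal U$. □

**Proof of Theorem 2.** The identity is a convolution, so $\mathcal U=\mathbb R^{d_y\times d_z}$. The space $\mathcal T(W,V)$ is a product of $n$ equal subspaces, one for each channel of $z$. Each factor is spanned by all $W_iT_v$, together with all $A'T_{v_i}$ for which $A'\in\mathbb R^{d_y\times p^2}$ and $\sum_iW_iT_{v_i}=0$. Conditions O1 and O2 say precisely that $G$ is orthogonal to this factor.

By Theorem 1, G1 and G2 fail exactly when an obstruction exists. Deleting a channel preserves an obstruction, so Lemmas 4 and 5 give the threshold and its bounds.

It remains to construct the example with the squared loss. Form $W_0$ from $c$ of the channels in Lemma 5, and let $j$ index the nonzero row of the first channel. Let $V_0$ copy the first channel of $z$ into the first channel of $x$. Let $\bar g\in\mathbb R^{d_z}$ equal $g$ in its first channel and zero elsewhere. Then $S\bar g=0$ for all $S\in\mathcal T(W_0,V_0)$, including $S=W_0V_0$. Put

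$$A=W_0+e_j(V_0\bar g)^\top,\qquad R_1=[A\ \ 0],\qquad\phi_0=(-V_0\bar g,\ \bar g).$$

We have $R_0\phi_0=0$ and $R_1\phi_0=-\|g\|^2e_j$. Write $\Xi=R-R_0$. Lemma 2, applied to all $G=\pm e_i\bar g^\top$, gives

$$\|\Xi\phi_0\|=\|W(V-V_0)\bar g\|\le C\|\Xi\|^2\quad\text{near }(W_0,V_0).\tag{8}$$

Only row $j$ of $R_0-R_1$ is nonzero, so its kernel is a hyperplane that does not contain $\phi_0$. Since $W_0V_0\ne0$, this hyperplane projects onto the $x$-space. It therefore has a basis $(\phi_i)_{i\ge1}$ with distinct nonzero $x$-parts.

Take the features $\phi_0$ and $\eta\phi_i$ for $i\ge1$, with labels $y=Ax$. For large $\eta$, their $x$-parts are distinct, so they define a function $z(x)$. Clearly $L^*_{\{x\}}=0$.

Put $\epsilon^2=\sum_{i\ge1}\|\Xi\phi_i\|^2$. The vectors $(\phi_i)_{i\ge0}$ form a basis, so (8) gives $\|\Xi\|\le C\epsilon+C\|\Xi\|^2$. Hence $\|\Xi\|\le C\epsilon$ near $(W_0,V_0)$. The sum of the squared errors is then

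$$\big\|\Xi\phi_0+\|g\|^2e_j\big\|^2+\eta^2\epsilon^2\ \ge\ \|g\|^4+(\eta^2-C)\epsilon^2,$$

with $C$ independent of $\eta$. At $(W_0,V_0)$ it equals $\|g\|^4>0$. This point is thus a local minimum with positive loss for large $\eta$. □

**Proof of Theorem 3.** (i) The set $\Sigma=\{W\in\mathcal W:W\mathcal V\ne\mathcal U\}$ is a proper algebraic subset of $\mathcal W$, so it is null. For $W\notin\Sigma$, the map $(W,V)\mapsto(W,WV)\in\mathcal W\times\mathcal U$ has surjective derivative. A local minimum with $W\notin\Sigma$ therefore maps to a stationary point, and hence a global minimum, of the convex objective in the statement. It suffices to show that the centers admitting a local minimum with $W\in\Sigma$ form a null set.

Put $f=L+\lambda\|W\|^2$ and $b=2\lambda B$. Up to a constant, $L_{\lambda,B}=f-\langle b,W\rangle$. Consider closed balls $O\subset\mathcal W$ and $O'\subset\mathcal V\times\mathbb R^{d_\theta}$ with rational centers and radii in fixed coordinates. Let $3O$ be the concentric ball of triple radius. Every local minimum lies in some $O\times O'$ such that it minimizes $L_{\lambda,B}$ on $3O\times O'$.

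Fix $O$ and $O'$, and put $\psi(W)=\min_{O'}f(W,\cdot)$. At such a local minimum, $\nabla_Wf=b$, with the gradient taken in $\mathcal W$. Also, $\nabla_W^2f$ is bounded on $3O\times O'$. Therefore

$$0\le\psi(W')-\psi(W)-\langle b,W'-W\rangle\le C\|W'-W\|^2\qquad(W'\in3O),$$

with $C$ independent of $b$ and of the local minimum.

Take two such pairs $(W_1,b_1)$ and $(W_2,b_2)$, and let $\Delta\in\mathcal W$ satisfy $\|\Delta\|\le\operatorname{diam}O$. At $W'=W_1+\Delta$, use the lower bound for the second pair and the upper bound for the first. At $W'=W_1$, use the upper bound for the second pair. Together these give

$$\langle b_2-b_1,\Delta\rangle\le C\big(\|\Delta\|^2+\|W_1-W_2\|^2\big).$$

Choose $\Delta$ along $b_2-b_1$ with norm $\|W_1-W_2\|$, or with norm tending to zero if $W_1=W_2$. It follows that $\|b_1-b_2\|\le2C\|W_1-W_2\|$. Thus $b$ is a Lipschitz function of $W$, and the values of $b$ that arise from $W\in\Sigma$ form a null set. A countable union over $(O,O')$ proves (i).

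(ii) Let $W_0$ maximize $\dim W\mathcal V$. Choose a nonzero $G\in\mathcal U$ orthogonal to $W_0\mathcal V$, and then $A\in\mathcal W$ and $V_0\in\mathcal V$ with $\langle G,AV_0\rangle>0$.

Near $(W_0,V_0)$, the map $(W,V)\mapsto R$ has constant rank $\dim\mathcal W+\dim W_0\mathcal V$. By the constant rank theorem, it maps a small open neighborhood onto a smooth manifold $\mathcal M$. The tangent vectors $[\Delta\ \ \Delta V_0+W_0E]$ at $R_0$ are orthogonal to $H$, so (1) holds.

Apply Lemma 3 with $R_1=[A\ \ 0]$, and shrink the neighborhood so that $R_0$ is the unique minimizer of $F$ on $\mathcal M$. Fix a compact neighborhood of $R_0$ in $\mathcal M$. For small $\lambda$, uniformly over bounded $B$, the penalized objective attains its minimum over this neighborhood at an interior point. A preimage of that point is a local minimum of $L_{\lambda,B}$ with value at least $F(R_0)$. For small $\lambda$, the linear model $tA$ has a smaller penalized value. □

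## Appendix C. On compact constraints

Shamir (2018, Section 4) gave a scalar example in which a norm constraint creates a spurious local minimum. The next result shows that this is unavoidable for norm balls, orthogonal matrices and all other nontrivial compact constraints on $V$.

**Proposition 2.** *If $W$ is unconstrained and $\mathcal V$ is compact and contains a nonzero matrix, then G2 fails by an arbitrarily large margin.*

**Proof.** Choose $G$ such that $\varphi(W)=\min_{V\in\mathcal V}\langle G,WV\rangle$ takes a negative value. Then $\varphi$ is concave, Lipschitz and nonconstant. By Alexandrov's theorem, a finite concave function has a second-order Taylor expansion almost everywhere (Evans & Gariepy, 1992, Section 6.4). Choose such a point $W_0$ with $\nabla\varphi(W_0)\ne0$, and let $V_0$ attain the minimum there.

The linear function $W\mapsto\langle G,WV_0\rangle$ touches $\varphi$ from above at $W_0$, so $\nabla\varphi(W_0)=GV_0^\top$. For $W$ near $W_0$ and all $V\in\mathcal V$,

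$$\langle G,W(V-V_0)\rangle\ge\varphi(W)-\langle G,WV_0\rangle\ge-C\|W-W_0\|^2.$$

This gives (1). Lemma 3 with $R_1=[GV_0^\top\ \ 0]$ completes the proof. □
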